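# Exactly valid selective inference for convex regions via multiscale bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a normal mean belongs to a region that is accessible only through bootstrap probabilities, given that the observation fell outside the region. The multiscale bootstrap gives approximately unbiased $p$-values for this problem when the boundary is smooth or nearly flat. Regions in applications are often high-dimensional convex cones or their complements. We show that polynomial extrapolation of any fixed degree has worst-case size one over convex polyhedral cones, and that a small change of the algorithm restores validity. The normalized bootstrap $z$-value is plotted against $\sigma$ instead of $\sigma^2$, and the line through $\sigma=1$ and $\sigma=3$ is read at $\sigma=-1$. The resulting $p$-value controls the selective type-I error at every level up to $0.1$, with no error term, in every dimension, for every region that is convex or has a convex complement. It loses nothing on half-spaces. A tangent version is valid at all levels, and its extrapolation cannot be shortened. A variant covers nonconvex cones at their vertex.

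## 1. Introduction

A hypothesis is often chosen by the data that are later used to test it. A tree, a cluster or a model attracts attention because an algorithm has picked it, and a $p$-value that disregards this step overstates the evidence. *Selective inference* controls the error probability conditionally on the selection (Fithian, Sun and Taylor, 2014; Lee et al., 2016). Exact methods usually need an explicit description of the hypothesis and of the selection event.

In phylogenetics and cluster analysis one instead reruns the algorithm on resampled data and counts how often the hypothesis holds (Felsenstein, 1985). Efron and Tibshirani (1998) studied this as the *problem of regions*. The *multiscale bootstrap* of Shimodaira (2002) repeats the count at several resampling variances $\sigma^2$ and extrapolates to $\sigma^2=-1$, giving the approximately unbiased (AU) test. Terada and Shimodaira (2017), TS hereafter, derived its selective version (SI). Shimodaira and Terada (2019) applied it to phylogenetic trees.

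The guarantees for these tests are perturbative. They require a smooth boundary and a large sample, or a nearly flat boundary (Shimodaira, 2008). As TS point out, regions met in practice are often locally convex polyhedral cones or their complements, and a cone does not flatten as the sample grows. At the vertex of a planar cone, a nominal 5% AU test can already reject 7.7% of the time (Shimodaira, 2014). This leaves two questions. How large can the error be? Can bootstrap probabilities give a valid test for all such regions without losing power on half-spaces?

We answer both. The worst-case size of AU and SI is one. On the other hand, let $\psi_1$ and $\psi_9$ be the normalized bootstrap $z$-values at $\sigma^2=1$ and $\sigma^2=9$, and let $\bar\Phi=1-\Phi$. Then
$$
2\bar\Phi\bigl(\min\{\psi_1,\;2\psi_1-\psi_9\}\bigr)
$$
is a valid selective $p$-value at all levels $\alpha\le0.1$ whenever the region or its complement is convex. There is no condition on smoothness, curvature or dimension.

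The closest exact results use the geometry of the region explicitly. Al Mohamad et al. (2020) and Cox and Shi (2023) test polyhedral hypotheses with a chi-squared critical value determined by the active constraints. Taylor, Loftus and Tibshirani (2016) obtain exact tests of a global null from the Kac–Rice formula. Hung and Fithian (2019) verify a selected winner by a two-sided test, a precursor of the easy case of our theorem, in which the complement is convex. Liu, Markovic-Voronov and Taylor (2022) learn selection probabilities by resampling, which gives approximate inference. We know of no earlier nonasymptotic guarantee for a multiscale bootstrap test over a class of nonsmooth regions.

Section 2 describes the method, and Section 3 compares it with AU-type corrections on cones. Section 4 proves validity; the main result is Theorem 4.5. Section 5 proves the failure of polynomial extrapolation and a lower bound for general rules. The remaining proofs are in the Supplementary Material.

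## 2. Computing valid $p$-values via multiscale bootstrap

### 2.1. Problem setting

We use the model and notation of TS. The observation and a bootstrap replicate are
$$
Y\sim N_{m+1}(\mu,I),\qquad Y^*\mid y\sim N_{m+1}(y,\sigma^2I),\qquad m\ge0 .
$$
In the nonparametric bootstrap, drawing $n'$ out of $n$ observations corresponds to $\sigma^2=n/n'$. Any nonsingular covariance reduces to $I$ by a linear map, which changes neither convexity nor the counts.

A *region* is a Borel set $H\subset\mathbb R^{m+1}$ such that $H$ and $H^c$ both have positive Lebesgue measure. Its bootstrap probability and normalized bootstrap $z$-value are
$$
\alpha_{\sigma^2}(H|y)=P(Y^*\in H\mid y),\qquad
\psi_{\sigma^2}(H|y)=\sigma\bar\Phi^{-1}\bigl(\alpha_{\sigma^2}(H|y)\bigr).
$$
The hypothesis $\mu\in H$ is tested only if $Y\in S$, where $S=H^c$ unless stated otherwise. A $p$-value is *valid at level $\alpha$* if
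$$
P\bigl(p(Y)<\alpha\mid Y\in S,\ \mu\bigr)\le\alpha\qquad\text{for all }\mu\in H. \tag{1}
$$
For example, let $\mu_j$ be the expected log-likelihood of the $j$-th of $N$ trees. The hypothesis that the first tree is the best is a convex cone. The hypothesis that it is not the best has a convex complement.

Let $Q$ be the polynomial of degree $k-1$ in $\sigma^2$ that interpolates $\psi_{\sigma^2}(H|y)$ at $k$ fixed positive scales, or its Taylor polynomial at one fixed positive scale. The existing $p$-values are
$$
p_{\mathrm{AU},k}=\bar\Phi(Q(-1)),\qquad
p_{\mathrm{SI},k}=\frac{\bar\Phi(Q(-1))}{\bar\Phi(Q(-1)-Q(0))}. \tag{2}
$$

### 2.2. The proposed method

**Algorithm 1.**

1. Compute the bootstrap probabilities of $H$ at $\sigma=1$ and $\sigma=3$, that is, at $n'=n$ and $n'=n/9$.
2. Convert them to $\psi_1(H|y)$ and $\psi_9(H|y)$.
3. With $x_+=\max(x,0)$, return
$$
T=\psi_1-(\psi_9-\psi_1)_+,\qquad p_{\mathrm{SEC}}=\min\{1,\,2\bar\Phi(T)\}. \tag{3}
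$$

Thus $T$ is the value at $\sigma=-1$ of the secant through $(1,\psi_1)$ and $(3,\psi_9)$, with a negative slope replaced by zero. We also study the tangent at any scale $\sigma>0$, read at $-1/\sigma$:
$$
T_\sigma=\psi_{\sigma^2}-(\sigma+\sigma^{-1})\,(\partial_\sigma\psi_{\sigma^2})_+,\qquad
p_{\mathrm{TAN}}=\exp\{-(T_\sigma)_+^2/2\}. \tag{4}
$$
For a half-space, $\psi_{\sigma^2}$ equals the signed distance $t$ at every scale. Then $p_{\mathrm{SEC}}=2\bar\Phi(t)$ on $S$, which is the usual truncated normal $p$-value.

### 2.3. Preview of the theory

We move every rejected point a fixed distance towards $H$, in the direction in which its bootstrap probability increases fastest. This map is injective and its image stays in $S$. The probability of rejection is therefore at most $P(Y\in S)$ divided by the factor by which the map increases probability.

The normal density increases under the map. Convexity bounds this gain from below in terms of $\psi-\sigma\partial_\sigma\psi$. Volume decreases because the contours are curved, and the heat equation bounds this loss in terms of $\sigma^{-1}\partial_\sigma\psi$. The two corrections together give (4).

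This argument yields the tail bound $e^{-T^2/2}$. To reach $2\bar\Phi(T)$ we must also show that the statistic keeps growing as one moves deeper into the rejection region. The secant has this property.

## 3. Numerical illustration

Let $H=\{(u,v)\in\mathbb R^m\times\mathbb R: v\le-\kappa\|u\|/\sqrt m\}$, with $\mu=0$ at the vertex, and write $Y=(U,V)$. By Lemma 5.1 below, $\psi_{\sigma^2}(H|Y)\to V+\kappa\sqrt{1+\sigma^2}$ as $m\to\infty$, and the selection event becomes $V>-\kappa$. The limiting rejection probabilities are thus ratios of normal tail probabilities.

**Table 1.** Limiting selective rejection probabilities in percent at $\alpha=0.1$. The test 2BP uses $2\alpha_1(H|y)$, and SI uses the Taylor polynomial at $\sigma^2=1$.

| $\kappa$ | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| 2BP | 10.0 | 25.2 | 48.6 | 90.2 | 100.0 |
| SI ($k=2$) | 10.0 | 15.9 | 24.6 | 50.4 | 93.3 |
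| SI ($k=3$) | 10.0 | 14.2 | 20.2 | 38.3 | 79.5 |
| SEC | 10.0 | 5.1 | 2.8 | 1.1 | 0.1 |
| TAN | 3.2 | 2.3 | 1.9 | 1.6 | 1.6 |

## 4. Nonasymptotic theory for convex regions

We use two classical results on the standard normal measure $\mathcal N$.

- *Ehrhard's inequality* (Ehrhard, 1983). For nonempty convex sets $C,D$ and $0<\theta<1$,
$$\Phi^{-1}\mathcal N(\theta C+(1-\theta)D)\ge\theta\,\Phi^{-1}\mathcal N(C)+(1-\theta)\,\Phi^{-1}\mathcal N(D).$$
- *The isoperimetric inequality* (Borell, 1975; Sudakov and Tsirelson, 1978). The $z$-neighborhood $C^z$ of a Borel set $C$ satisfies $\Phi^{-1}\mathcal N(C^z)\ge\Phi^{-1}\mathcal N(C)+z$.

### 4.1. An exact form of the scaling law

Write $\psi=\psi_{\sigma^2}(H|y)$ and $\dot\psi=\partial_\sigma\psi$. The function $\psi$ is smooth in $(\sigma,y)$. Let $g=\|\nabla\psi\|$ and let $A$ be the Hessian of $\psi$ in $y$. Where $g>0$, put $\nu=\nabla\psi/g$ and $A_{\nu\nu}=\nu^\top A\nu$, and let $A_\perp$ be the restriction of the quadratic form $A$ to $\nu^\perp$.

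**Lemma 4.1.** *For every region, $g\le1$ and*
$$
\sigma\dot\psi=\sigma^2\operatorname{tr}A+\psi(1-g^2). \tag{5}
$$
*If $H$ is convex, then also:*

*(a) $\psi$ is jointly convex in $(\sigma,y)$;*

*(b) $\nabla\psi\cdot(y-x)\ge\psi-\sigma\dot\psi$ for every $x\in H$;*

*(c) $\psi$ is at least the signed distance from $y$ to $\partial H$, taken positive outside $H$.*

*Proof.* See Section A.1. The bound $g\le1$ is well known (Bakry and Ledoux, 1996). ∎

Let $H$ be convex. By (a), $A\succeq0$ and $T\le T_1$. Where $\psi>0$, (5) gives $\sigma\dot\psi\ge\psi(1-g^2)\ge0$, so that
$$
T_\sigma=\psi-(\sigma+\sigma^{-1})\dot\psi\le\psi\{g^2-(1-g^2)/\sigma^2\}. \tag{6}
$$
By (a) again, $T=2\psi_1-\psi_9$ wherever $\psi_1>0$.

If either $H$ or $H^c$ is convex, then
$$
T\le\operatorname{dist}(y,H),\qquad T_\sigma\le\operatorname{dist}(y,H). \tag{7}
$$
For convex $H$ this follows from (b) and $g\le1$. For convex $H^c$ it follows from (c), because $\psi_{\sigma^2}(H|y)=-\psi_{\sigma^2}(H^c|y)$.

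### 4.2. Shifting points towards the region

The next lemma removes the dimension from the problem. It bounds all nonlinear effects of curvature by the deficit $1-g$. A related principle, that an isoperimetric deficit controls second moments, appears in Eldan (2015). We need a log-determinant bound with an explicit constant.

**Lemma 4.2.** *Let $H$ be any region. Where $\psi>0$ and $g>0$, the matrix $I-\psi A_\perp$ is positive definite and*
$$
-\log\det(I-\psi A_\perp)-\psi\operatorname{tr}A_\perp\le2\psi^2(1-g)/\sigma^2 .
$$

*Proof.* See Section A.2. ∎

We now change variables, as in transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002). Put
$$
\delta=\nu\cdot(y-\mu)-\operatorname{div}\nu .
$$

**Lemma 4.3.** *Let $H$ be a convex region, $\mu\in H$ and $\lambda>0$. The map $F(y)=y-\lambda\nu(y)$ is injective on $\Omega=\{g\psi>\lambda\}$. There is a function $L>0$ such that*
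$$
P(Y\in F(R))=E[L(Y);\,Y\in R]\qquad\text{for all Borel }R\subset\Omega ,
$$
*and on $\Omega$,*
$$
\log L\ge\lambda\delta-\frac{\lambda^2}{2}-\frac{2\lambda^2(1-g)}{\sigma^2g^2}, \tag{8}
$$
$$
g\delta\ge T_\sigma+\frac{\psi(1-g^2)}{\sigma^2}+A_{\nu\nu}. \tag{9}
$$

*Proof.* See Section A.3. ∎

### 4.3. Valid $p$-values for selective inference

**Theorem 4.4.** *Let $H$ be a convex region, $\mu\in H$ and $\sigma,\lambda>0$. For every Borel set $S$,*
$$
P\bigl(T_\sigma>\lambda,\ \operatorname{dist}(Y,S^c)>\lambda\bigr)\le e^{-\lambda^2/2}P(Y\in S).
$$
*In particular, $p_{\mathrm{TAN}}$ is valid at every level, both for $S=H^c$ and for $S=\mathbb R^{m+1}$.*

*Proof.* Let $R$ be the set on the left. On $R$, (6) gives $g^2\psi>\lambda$, so $R\subset\Omega$. By (9) and $(1+g)/g\ge2$,
$$
\delta\ge\lambda+\frac{\lambda(1-g^2)}{\sigma^2g^3}\ge\lambda+\frac{2\lambda(1-g)}{\sigma^2g^2}.
$$
Hence $L\ge e^{\lambda^2/2}$ on $R$ by (8). Since $F(R)\subset S$, the inequality follows. The last statement follows from (7). ∎

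Together with (7), this covers two further situations.

- If $S$ is any region such that $S$ or $S^c$ is convex, the larger of $p_{\mathrm{TAN}}(H|y)$ and $p_{\mathrm{TAN}}(S^c|y)$ is valid. The two boundaries need not be nearly parallel, as TS require.
- If $H$ is a finite union of convex regions $H_j$ and $S=H^c$, then $\max_jp_{\mathrm{TAN}}(H_j|y)$ is valid.

Our main result replaces the exponential bound by the exact normal tail.

**Theorem 4.5.** *Let $H\subset\mathbb R^{m+1}$ be a region such that $H$ or $H^c$ is convex. For every $\mu\in H$ and $0<\alpha\le0.1$,*
$$
P\bigl(p_{\mathrm{SEC}}<\alpha\mid Y\notin H\bigr)\le\alpha .
$$
*Equality holds when $H$ is a closed half-space and $\mu\in\partial H$.*

*Proof.* Let $z=\bar\Phi^{-1}(\alpha/2)$, so that $z>1.644$ and $z^2>8/3$. Let $R=\{T>z\}$. By (7), the $z$-neighborhood of $R$ lies in $S=H^c$. The statement on half-spaces is immediate from Section 2.2.

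Suppose first that $S$ is convex. As $\mu\notin S$, we have $P(Y\in S)=\bar\Phi(c)$ with $c\ge0$. Isoperimetry gives $P(Y\in R)\le\bar\Phi(c+z)$. Log-concavity of $\bar\Phi$ gives $\bar\Phi(c+z)/\bar\Phi(c)\le2\bar\Phi(z)=\alpha$.

Now let $H$ be convex, and use the notation above with $\sigma=1$ and $\lambda=z$. We add to $L$ a term of mean zero such that the sum is at least $1/\alpha$ on $R$.

*Step 1: the one-dimensional problem.* For $t\ge z$ put
$$
L_0(t)=e^{zt-z^2/2},\qquad K(t)=\frac{\bar\Phi(t-z)-\bar\Phi(t)/\alpha}{\phi(t)} ,
$$
where $\phi=\Phi'$. Then $K(z)=0$, and $K$ solves an equation of the type introduced by Stein (1972):
$$
K'(t)-tK(t)=1/\alpha-L_0(t). \tag{10}
$$
Lemma A.1 shows that $K'\ge0$ and
$$
0\le \frac{K(t)}{L_0(t)}\le\frac z3,\qquad \frac{tK(t)}{L_0(t)}\le\frac{z(3t-2z)}5 . \tag{11}
$$

*Step 2: a lower bound for $L$.* On $\{T\ge z\}$, (6) gives $T\le T_1\le\psi(2g^2-1)$. Hence $g^2>1/2$ there, and $R\subset\Omega$. Define
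$$
a=\frac{g}{2g^2-1}-1=\frac{(1-g)(1+2g)}{2g^2-1}\ge0,\qquad w=\frac1{2g-1},\qquad \xi=\delta-(1+a)T .
$$
Inserting $T_1\ge T$ and $\psi\ge T/(2g^2-1)$ in (9) gives
$$
g\xi\ge A_{\nu\nu}\ge0. \tag{12}
$$
Since $g^2\ge2g-1$ and $4g^2-1\ge3(2g^2-1)$,
$$
\frac{2(1-g)}{g^2}\le w-1=\frac{2(1-g)(1+2g)}{4g^2-1}\le\frac{2a}3. \tag{13}
$$
Put $\Gamma=z(3T-2z)\ge z^2>8/3$. Then (8) and (13) yield
$$
L\ge L_0(T)\,e^{a\Gamma/3+z\xi}\ge L_0(T)\,e^{a\Gamma/3}(1+z\xi). \tag{14}
$$

*Step 3: the added term.* Let $X=K(T)\,w\,\nu$ on $R$ and $X=0$ elsewhere. Put $\mathcal DX=\operatorname{div}X-X\cdot(y-\mu)$. Because $\nu\cdot\nabla g=A_{\nu\nu}$, on $R$ we have
$$
\mathcal DX=K'(T)\,w\,\nu\cdot\nabla T-K(T)\{w\delta+2w^2A_{\nu\nu}\}.
$$
The function $\psi_9$ is 1-Lipschitz, so $\nu\cdot\nabla T\ge2g-1=1/w$. By (12), $2w^2A_{\nu\nu}\le2gw^2\xi=(w+w^2)\xi$. Using $K'\ge0$, (10) and then (13),
$$
\begin{aligned}
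\mathcal DX&\ge\frac1\alpha-L_0(T)-K(T)\bigl[\{w(1+a)-1\}T+(2w+w^2)\xi\bigr]\\
&\ge\frac1\alpha-L_0(T)-K(T)\Bigl[\Bigl(\frac{5a}3+\frac{2a^2}3\Bigr)T+\Bigl(3+\frac{8a}3+\frac{4a^2}9\Bigr)\xi\Bigr].
\end{aligned}
$$
Combining this with (11) and (14), we obtain
$$
\frac{L+\mathcal DX-1/\alpha}{L_0(T)}\ge
\Bigl(e^{a\Gamma/3}-1-\frac{a\Gamma}3-\frac{2a^2\Gamma}{15}\Bigr)
+z\xi\Bigl(e^{a\Gamma/3}-1-\frac{8a}9-\frac{4a^2}{27}\Bigr).
$$
Both brackets are nonnegative, since $e^{a\Gamma/3}\ge1+a\Gamma/3+a^2\Gamma^2/18$ and $\Gamma\ge8/3$. Thus
$$
L+\mathcal DX\ge1/\alpha\qquad\text{on }R. \tag{15}
$$

*Step 4: integration.* The functions $T$ and $w\nu$ are smooth near $\{T\ge z\}$ and $K(z)=0$. So $X$ is locally Lipschitz, and $\mathcal DX=0$ almost everywhere outside $R$. Also $E\|X(Y)\|<\infty$, because $w\le1/(\sqrt2-1)$, $K\le zL_0/3$ and $T\le\|y-\mu\|$.

Take smooth compactly supported functions $0\le\chi_j\le1$ with $\chi_j\to1$ pointwise and $\sup\|\nabla\chi_j\|\to0$. Integration by parts gives $E[\chi_j\mathcal DX]=-E[\nabla\chi_j\cdot X]\to0$. Multiplying (15) by $\chi_j$ and integrating over $R$, we get in the limit
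$$
\frac{P(Y\in R)}{\alpha}\le E[L;\,Y\in R]=P(Y\in F(R))\le P(Y\in S).\qquad∎
$$

### 4.4. Power and finitely many replicates

The price of validity depends on the region near the data, and the dimension does not enter.

**Proposition 4.6.** *Let $H$ be a closed convex region and $y\notin H$. Let $\hat\mu$ be the projection of $y$ on $H$ and $t=\|y-\hat\mu\|$. Then*
$$
t-\psi_9(H|\hat\mu)\le T\le t .
$$
*If $H$ is a cone with vertex $0$ and $\omega=\mathcal N(H)$, then also $T\ge t-2\bar\Phi^{-1}(\omega)$.*

*Proof.* Lemma 4.1 gives $\psi_1(H|y)\ge t$, $\psi_9(H|y)\le t+\psi_9(H|\hat\mu)$ and $\psi_9(H|\hat\mu)\ge0$. With (7), this proves the first claim. For a cone, $\psi_{\sigma^2}/\sigma\to\bar\Phi^{-1}(\omega)\ge0$ as $\sigma\to\infty$. By convexity in $\sigma$, this limit bounds every secant slope. ∎

The loss vanishes as the bootstrap probability at $\hat\mu$ approaches $1/2$. This happens on a facet far from the other facets, and on a fixed smooth boundary as $n\to\infty$. For $N$ exchangeable candidates, $\omega=1/N$ and the loss is at most $2\sqrt{2\log N}$.

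With $B$ replicates at each scale, replace $\alpha_1$ by an upper and $\alpha_9$ by a lower Clopper–Pearson limit, each with error probability $\varepsilon/2$. Call the result $\hat p_{\mathrm{SEC}}$. This device follows Berger and Boos (1994).

**Corollary 4.7.** *(a) Under the conditions of Theorem 4.5, $P(\hat p_{\mathrm{SEC}}<\alpha\mid Y\notin H)\le\alpha+\varepsilon$ for every $B$.*

*(b) Fix $B$ and $\alpha\le0.1$. Consider a sequence of problems, of any dimensions, with convex regions $H\ni\mu$ and possibly nonnormal $Y$. Suppose that $P(Y\in C)-\mathcal N(C-\mu)\to0$ uniformly over finite intersections $C$ of translates of $H$. Suppose that, given the data, the replicates are independent and fall in $H$ with probability $\alpha_{\sigma^2}(H|Y)+o_p(1)$ for $\sigma=1,3$. Then*
$$
P(\hat p_{\mathrm{SEC}}<\alpha,\ Y\notin H)\le(\alpha+\varepsilon)P(Y\notin H)+o(1).
$$

*Proof.* See Section A.5. ∎

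For the best of $N$ candidates, the sets $C$ are rectangles in the pairwise differences. Normal and bootstrap approximations over rectangles are available even for $N\gg n$ (Chernozhukov, Chetverikov and Kato, 2017).

### 4.5. Nonconvex cones

Some condition on the region is necessary. Adding one point to a half-space changes no bootstrap probability. A test based on $\alpha_{\sigma^2}(H|y)$ that is valid for all unions of two convex sets therefore has power at most $\alpha$ against a half-space.

Still, our argument extends to regions that are *star-shaped about $\mu$*, meaning that $\mu+c(H-\mu)\subset H$ for $0<c\le1$. This includes every cone with vertex $\mu$. Such cones are the large sample limits of finite unions of polyhedra at a fixed population, and cluster hypotheses under average linkage are of this kind. Put
$$
r=\sigma\sqrt{-2\log\alpha_{\sigma^2}(H|y)},\qquad
\tilde T_\sigma=r-(\sigma+\sigma^{-1})(\partial_\sigma r)_+ .
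$$

**Theorem 4.8.** *If the region $H$ is star-shaped about $\mu$, then $P(\tilde T_\sigma>t)\le e^{-t^2/2}$ for all $\sigma,t>0$. If $H$ is a cone with vertex $\mu$, then $4\exp\{-(\tilde T_1)_+^2/2\}$ satisfies (1) at that $\mu$ for every $\alpha\in(0,1)$.*

*Proof.* See Section A.6. ∎

When $\partial_\sigma r\le0$ at $\sigma=1$, this $p$-value is four times the ordinary bootstrap probability. It is conservative on half-spaces.

## 5. Limits of extrapolation in high dimensions

### 5.1. Rotationally symmetric regions

**Lemma 5.1.** *Let $f$ be smooth, convex and nondecreasing on $[0,\infty)$, with $f(0)=0$ and each derivative bounded. Let $H_m$ be the convex region $\{(u,v):v\le-f(\|u\|/\sqrt m)\}$, and let $\mu=0$ and $Y=(U,V)$. The observations can be coupled so that, almost surely as $m\to\infty$,*
$$
\psi_{\sigma^2}(H_m|Y)\to V+f\bigl(\sqrt{1+\sigma^2}\bigr),\qquad 1\{Y\notin H_m\}\to1\{V>-f(1)\}.
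$$
*The first limit holds for each $\sigma>0$, together with every derivative in $\sigma$.*

*Proof.* See Section B. ∎

**Theorem 5.2.** *Fix $\alpha\in(0,1)$, $k\ge1$ and the scales in (2). For $p=p_{\mathrm{AU},k}$ and for $p=p_{\mathrm{SI},k}$,*
$$
\sup P(p<\alpha,\ Y\notin H)=1,
$$
*where the supremum is over all dimensions and all convex polyhedral cones $H$ with vertex $\mu$.*

*Proof.* Take $f(s)=\kappa s$. Let $Q_0$ be the interpolating polynomial of $h(\tau)=\sqrt{1+\tau}$ at the nodes $\tau_1,\dots,\tau_k>0$, which coincide in the Taylor case. For $\tau\in\{-1,0\}$ there is $\zeta>-1$ with
$$
h(\tau)-Q_0(\tau)=\frac{h^{(k)}(\zeta)}{k!}\prod_{i=1}^k(\tau-\tau_i).
$$
The two factors have signs $(-1)^{k-1}$ and $(-1)^k$. Hence $c_1=Q_0(-1)>0$ and $c_0=Q_0(0)>1$. By Lemma 5.1, the two $p$-values converge to
$$
\bar\Phi(V+\kappa c_1)\qquad\text{and}\qquad\frac{\bar\Phi(V+\kappa c_1)}{\bar\Phi(\kappa(c_1-c_0))}.
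$$
Both tend to zero as $\kappa\to\infty$, while the limiting selection probability $\Phi(\kappa)$ tends to one.

For fixed $\kappa$ and $m$, the cone $H_m$ is a decreasing limit of convex polyhedral cones. The bootstrap probabilities and their $\sigma$-derivatives converge by dominated convergence. Fatou's lemma completes the proof. ∎

### 5.2. A lower bound for general rules

A *rule with scales at least $\sigma_0>0$* assigns a $p$-value $\Pi[\varphi]$ to the curve $\varphi(\sigma)=\psi_{\sigma^2}(H|y)$. We require that $\Pi$ be a continuous function of finitely many values and derivatives of $\varphi$ at fixed scales in $[\sigma_0,\infty)$. We also require that $\Pi[\varphi+c]$ be nonincreasing in the constant $c$. The $p$-values (2), (3) and (4) are all rules.

**Theorem 5.3.** *Suppose that such a rule is valid at level $\alpha\in(0,1)$ for all convex regions in all dimensions. Let $\varphi(\sigma)=G(\sqrt{1+\sigma^2})$, with $G$ smooth, convex and nondecreasing on $[0,\infty)$, and put $s_0=\sqrt{1+\sigma_0^2}$. If $\Pi[\varphi]<\alpha$, then the statistic (4) of $\varphi$ satisfies*
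$$
\bar\Phi(T_{\sigma_0})\le\alpha\,\Phi(G'(s_0)). \tag{16}
$$

*Proof.* The chain rule gives $T_{\sigma_0}=G(s_0)-s_0G'(s_0)$. Let $s_1$ be the largest value of $\sqrt{1+\sigma^2}$ used by the rule, and let $0<\epsilon<s_0-1$. Take a smooth $\chi$ with values in $[0,1]$, equal to one near $[s_0,s_1]$ and supported in $(s_0-\epsilon,s_1+1)$. Define $G_\epsilon$ by $G_\epsilon''=\chi G''$ and $G_\epsilon=G$ near $[s_0,s_1]$.

Put $t_\epsilon=G_\epsilon(0)$. Then $f=G_\epsilon-t_\epsilon$ satisfies the conditions of Lemma 5.1, and the $p$-value for $H_m$ converges to $\Pi[\varphi+V-t_\epsilon]$. This limit is below $\alpha$ when $V\ge t_\epsilon$. Validity and Fatou's lemma give
$$
\bar\Phi\bigl(\max\{t_\epsilon,-f(1)\}\bigr)\le\alpha\,\Phi(f(1)).
$$
Since $\alpha<1$, the maximum must be $t_\epsilon$. As $\epsilon\to0$, $t_\epsilon\to T_{\sigma_0}$ and $f(1)\to G'(s_0)$. ∎

On these curves, no valid rule can reject unless $T_{\sigma_0}\ge\bar\Phi^{-1}(\alpha)$. Theorem 4.4 allows rejection as soon as $T_{\sigma_0}>\sqrt{2\log(1/\alpha)}$, and the ratio of the two thresholds tends to one as $\alpha\to0$. Linear $G$ already produce every value and every nonnegative slope at $\sigma_0$. So the coefficient $\sigma+\sigma^{-1}$ in (4) cannot be reduced, however large the critical value is made.

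The theorem also shows that second-order accuracy must be given up. A smooth boundary at distance $t$ with small mean curvature $\gamma>0$ has, to second order, the curve $\varphi=t+\gamma\sigma^2$ (TS, Section 4). This corresponds to $G(s)=t-\gamma+\gamma s^2$. Put $z=\bar\Phi^{-1}(\alpha/2)$ and $c=\alpha\phi(0)/\phi(z)<1$. Then (16) requires
$$
t\ge z+\gamma(1+s_0^2-2cs_0)+O(\gamma^2),
$$
whereas the second-order accurate SI test rejects for $t>z+\gamma(1-c)+O(\gamma^2)$. The coefficients of $\gamma$ differ by $s_0^2-c(2s_0-1)>0$.

## 6. Concluding remarks

Two bootstrap probabilities suffice for valid selective inference about any convex region or its complement. By Theorem 5.3, no rule has both this guarantee and the second-order accuracy of SI. Thus SI remains preferable when the boundary is known to be smooth and only slightly curved, while $p_{\mathrm{SEC}}$ is safe when only convexity is known.

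The method has limitations. It is conservative at sharp vertices and for thin regions. With finitely many replicates it cannot reject unless some replicates at $\sigma=3$ fall in $H$. For general cluster hypotheses we need either the bootstrap probabilities of the convex pieces or the vertex assumption of Theorem 4.8.

We have not proved that $2\bar\Phi(T_\sigma)$ is valid. This would close most of the gap between Theorems 4.4 and 5.3. We also do not know whether the restriction $\alpha\le0.1$ in Theorem 4.5 is needed.

# Supplementary Material

## A. Proofs for the nonasymptotic theory

Let $\mathcal I(\pi)=\phi(\bar\Phi^{-1}(\pi))$, with $\mathcal I(0)=\mathcal I(1)=0$. Then $\mathcal I'=\bar\Phi^{-1}$ and $\mathcal I''=-1/\mathcal I$. If $Z\sim N(0,1)$ and $\mathcal E$ is any event, then
$$
E[Z;\mathcal E]\le\mathcal I(P(\mathcal E)), \tag{A.1}
$$
because an upper tail of $Z$ is extremal.

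Suppose a law has density $f$ with respect to $N_d(0,I)$, mean $b$ and covariance $C$. Since the normal law maximizes entropy for a given covariance,
$$
2\int f\log f\,d\mathcal N\ge\|b\|^2+\operatorname{tr}C-d-\log\det C . \tag{A.2}
$$
We write $Y^*=y+\sigma W$ with $W$ standard normal.

### A.1. Proof of Lemma 4.1

We have $E[W;\,Y^*\in H]=\sigma\nabla\alpha_{\sigma^2}=-\mathcal I(\alpha_{\sigma^2})\nabla\psi$. So (A.1) gives $g\le1$. Substituting $\alpha_{\sigma^2}=\bar\Phi(\psi/\sigma)$ in the heat equation $\partial_\sigma\alpha_{\sigma^2}=\sigma\Delta\alpha_{\sigma^2}$ gives (5).

(a) If $(\sigma,y)=\theta(\sigma_1,y_1)+(1-\theta)(\sigma_2,y_2)$, then convexity of $H$ gives
$$
\frac{H-y}\sigma=\frac{\theta\sigma_1}\sigma\,\frac{H-y_1}{\sigma_1}+\frac{(1-\theta)\sigma_2}\sigma\,\frac{H-y_2}{\sigma_2}.
$$
Apply Ehrhard's inequality and use $\psi=-\sigma\Phi^{-1}\mathcal N((H-y)/\sigma)$.

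(b) The bootstrap probability at scale $c\sigma$ and center $x+c(y-x)$ is
$$
\mathcal N\bigl(\{(H-x)/c-(y-x)\}/\sigma\bigr).
$$
It is nonincreasing in $c$, since $H$ is star-shaped about $x$. Hence $c^{-1}\psi_{c^2\sigma^2}(H|x+c(y-x))$ is nondecreasing. Differentiate at $c=1$.

(c) The region $H$ lies in a half-space with the same signed distance from $y$. For that half-space, $\psi$ equals the signed distance. ∎

### A.2. Proof of Lemma 4.2

Dividing $H$ and $y$ by $\sigma$ preserves $g$, $\psi A$ and $\psi/\sigma$, so we may take $\sigma=1$. Write $W=W_\perp-Z\nu$, where $W_\perp$ is standard normal on $\nu^\perp$ and $Z\sim N(0,1)$ is independent of it. Let
$$
\pi(u)=P(Y^*\in H\mid W_\perp=u),\qquad \pi_0=E\pi(W_\perp)=\bar\Phi(\psi),\qquad\phi_0=\phi(\psi).
$$
Differentiating $\alpha_1=\bar\Phi(\psi)$ once and twice in $y$ gives
$$
E[W_\perp\pi(W_\perp)]=0,\qquad E[Z;\,Y^*\in H]=\phi_0g,\qquad E[(W_\perp W_\perp^\top-I)\pi(W_\perp)]=-\phi_0A_\perp .
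$$
Applying (A.1) given $W_\perp$, we obtain
$$
\phi_0g\le E\,\mathcal I(\pi(W_\perp)). \tag{A.3}
$$

Let $\ell(x)=1+\psi(x-\pi_0)/\phi_0$ for $0\le x\le1$. Then $\phi_0\ell$ is the tangent to the strictly concave function $\mathcal I$ at $\pi_0$. So $\phi_0\ell\ge\mathcal I$ and $\ell>0$. By the identities above, $f=\ell\circ\pi$ is a probability density with respect to the law of $W_\perp$, with mean zero and covariance $I-\psi A_\perp$. This matrix is therefore positive definite, and (A.2) gives
$$
-\log\det(I-\psi A_\perp)-\psi\operatorname{tr}A_\perp\le2E[f\log f].
$$

To bound the right side, consider
$$
\Xi=\psi^2(\ell-\mathcal I/\phi_0)-(\ell\log\ell-\ell+1).
$$
We have $\Xi(\pi_0)=\Xi'(\pi_0)=0$ and
$$
\Xi''=\frac{\psi^2}{\phi_0}\Bigl(\frac1{\mathcal I}-\frac1{\phi_0\ell}\Bigr)\ge0 .
$$
Thus $\Xi\ge0$ on $[0,1]$. Taking the expectation of $\Xi(\pi(W_\perp))$ and using (A.3) gives $E[f\log f]\le\psi^2(1-g)$. ∎

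### A.3. Proof of Lemma 4.3

The function $\log\alpha_{\sigma^2}(H|y)+\|y\|^2/(2\sigma^2)$ is the logarithm of a Laplace transform, so it is convex. Also $\nabla\log\alpha_{\sigma^2}=-\varrho\nu/\sigma^2$, where on $\Omega$
$$
\varrho=\sigma g\,\phi(\psi/\sigma)/\bar\Phi(\psi/\sigma)>g\psi>\lambda .
$$
Hence, for $y\in\Omega$ and any $y'$,
$$
2\sigma^2\log\frac{\alpha_{\sigma^2}(H|y')}{\alpha_{\sigma^2}(H|y)}\ge-2\varrho\,\nu\cdot(y'-y)-\|y'-y\|^2 .
$$
Suppose that $y'\in\Omega$, $y'\ne y$ and $F(y')=F(y)$. Then $\|y'-y+\lambda\nu(y)\|=\lambda$, so $-2\nu\cdot(y'-y)=\|y'-y\|^2/\lambda$. The right side above is then positive. Exchanging $y$ and $y'$ gives a contradiction, so $F$ is injective.

The Jacobian matrix of $\nu$ is $(I-\nu\nu^\top)A/g$, whose row in the direction $\nu$ vanishes. Therefore $\operatorname{div}\nu=\operatorname{tr}A_\perp/g$, and $F$ has Jacobian determinant $\det(I-\theta\psi A_\perp)$ with $\theta=\lambda/(g\psi)\in(0,1)$. By Lemmas 4.1 and 4.2, the eigenvalues of $\psi A_\perp$ lie in $[0,1)$. The change of variables formula thus holds with
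$$
L=\exp\{\lambda\nu\cdot(y-\mu)-\lambda^2/2\}\det(I-\theta\psi A_\perp).
$$
For $0\le x<1$, the power series of the logarithm gives
$$
-\log(1-\theta x)-\theta x\le\theta^2\{-\log(1-x)-x\}.
$$
Summing over the eigenvalues and applying Lemma 4.2 proves (8). Finally,
$$
g\delta=\nabla\psi\cdot(y-\mu)-\operatorname{tr}A+A_{\nu\nu}.
$$
Bounding the first term by Lemma 4.1(b) and substituting $\operatorname{tr}A$ from (5) proves (9). ∎

### A.4. The one-dimensional estimate

**Lemma A.1.** *For $\alpha\le0.1$, the function $K$ in the proof of Theorem 4.5 satisfies $K'\ge0$ and (11).*

*Proof.* Let $M(x)=\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-xs-s^2/2}ds$ and $M_0=M(0)=\sqrt{\pi/2}$. On $[0,\infty)$, $M$ decreases, $xM(x)$ increases and $M'=xM-1$. By Birnbaum (1942),
$$
M(x)\ge\frac2{x+\sqrt{x^2+4}}\ge\frac1{1+x}.
$$
Consequently $M'/M\ge-1$ and $M(x)\ge M_0e^{-x}$.

Put $x=t-z$. Then $K=L_0(t)M(x)-M(t)/\alpha$, so
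$$
K'=L_0(t)\{(z+x)M(x)-1\}-M'(t)/\alpha\ge0 .
$$
In particular $K\ge0$. The ratio $K/L_0$ equals
$$
j(x)=M(x)-ce^{-zx}M(z+x),\qquad c=\frac{M_0}{M(z)}=\frac{e^{-z^2/2}}{\alpha}.
$$

*First inequality.* The constant $c$ increases with $z$ and exceeds $2.58$ at $\alpha=0.1$. Hence $c>e^2/3$. We have $j(0)=j(\infty)=0$ and $j'=xj-1+ce^{-zx}$. At a point $x>0$ where $j$ is maximal,
$$
xj(x)=1-ce^{-zx}\le1-e^{2-zx}/3\le zx/3 .
$$
So $j\le z/3$.

*Second inequality.* Since $(z+x)M(z+x)\ge zM(z)$, we have $tj(x)\le(z+x)M(x)-M_0ze^{-zx}$. As $3t-2z=z+3x$, it suffices to show that
$$
q(z,x)=z+3x+5M_0e^{-zx}-5(1+x/z)M(x)\ge0\qquad(z\ge1.6,\ x\ge0).
$$
For $z\ge1$, the bounds $M(x)\ge M_0e^{-zx}$, $xe^{-zx}\le1/(ez)$ and $z^{-1}-z^{-3}\le0.385$ give
$$
\partial_zq\ge1-5M_0(1-z^{-2})xe^{-zx}\ge1-2.31\times0.385>0 .
$$
So we may take $z=1.6$. Let $\Theta(x)=(1+x/1.6)M(x)=M+(1+M')/1.6$. Then
$$
\Theta''(x)=\int_0^\infty s^2\Bigl(1-\frac s{1.6}\Bigr)e^{-xs-s^2/2}ds\ge e^{-1.6x}\Bigl(\sqrt{\frac\pi2}-\frac2{1.6}\Bigr)>0 .
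$$
Thus $\Theta$ is convex and bounded, hence nonincreasing. From $M_0=1.2533\ldots$ and $M(1)=0.6556\ldots$ we get $5\Theta(x)\le6.27-0.94x$ on $[0,1]$, and $5\Theta(x)\le5.33$ for $x\ge1$. The tangent at the point where $e^{-1.6x}=0.4$ gives $5M_0e^{-1.6x}\ge4.8-4.02x$. Therefore
$$
q(1.6,x)\ge0.13-0.08x>0\qquad(0\le x\le1).
$$
For $x\ge1$, $q(1.6,x)\ge3x+5M_0e^{-1.6x}-3.73$. This bound is positive at $x=1$ and increasing beyond it. ∎

### A.5. Proof of Corollary 4.7

(a) The statistic $T$ is nonincreasing in $\alpha_1$ and nondecreasing in $\alpha_9$. Given $Y$, we therefore have $\hat p_{\mathrm{SEC}}\ge p_{\mathrm{SEC}}$ with probability at least $1-\varepsilon$. Apply Theorem 4.5.

(b) Selection and rejection depend only on the $2B+1$ indicators that $Y$ and the replicates lie in $H$. By the second assumption, replacing the replicates by $Y+\sigma W_i$ changes their joint law by $o(1)$ in total variation. By inclusion–exclusion, that law is a fixed linear function of the probabilities that all members of a subcollection lie in $H$. Given the $W_i$, each such event requires $Y$ to lie in a finite intersection of translates of $H$. The first assumption thus allows us to replace $Y$ by a $N(\mu,I)$ vector at a further cost $o(1)$. Now apply (a). ∎

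### A.6. Proof of Theorem 4.8

Let $b$ and $C$ be the mean and covariance of $W$ given $Y^*\in H$, and let $d=m+1$. Differentiating $r^2/2=-\sigma^2\log\alpha_{\sigma^2}$ gives
$$
r\nabla r=-\sigma b,\qquad\nabla^2(r^2/2)=I-C,\qquad
\frac{r\,\partial_\sigma r}\sigma=\frac{r^2}{\sigma^2}-(\|b\|^2+\operatorname{tr}C-d).
$$
For this conditional law, the left side of (A.2) is $r^2/\sigma^2$. Since $\operatorname{tr}C-d-\log\det C\ge0$, (A.2) yields
$$
\|\nabla r\|\le1,\qquad\log\det C\ge-r\,\partial_\sigma r/\sigma .
$$
The proof of Lemma 4.1(b) used only star-shapedness. It gives $\nabla r\cdot(y-\mu)\ge r-\sigma\partial_\sigma r$.

Fix $\lambda>0$. Let $J(x)=\|x\|^2/2-\lambda r(x)$ and $\tilde F=\nabla J$. Take $y$ with $\theta=\lambda/r(y)<1$. For all $x$,
$$
J(x)\ge\|x\|^2/2-\theta r(x)^2/2-\lambda^2/(2\theta),
$$
with equality at $x=y$. The right side is strictly convex, as its Hessian is $(1-\theta)I+\theta C(x)$. So $y$ is the unique minimizer of $J(x)-\tilde F(y)\cdot x$. Hence $\tilde F$ is injective on $\{r>\lambda\}$.

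The Jacobian matrix of $\tilde F$ at $y$ is $(1-\theta)I+\theta C+\theta\nabla r\nabla r^\top$. By monotonicity and concavity of $\log\det$, its log-determinant is at least $\theta\log\det C\ge-\lambda\partial_\sigma r/\sigma$. For $R=\{\tilde T_\sigma>t\}$ and $0<\lambda\le t$, a change of variables now gives
$$
P(Y\in\tilde F(R))\ge e^{\lambda t-\lambda^2/2}P(Y\in R). \tag{A.4}
$$
Taking $\lambda=t$ proves the first claim.

Now let $H$ be a cone with vertex $\mu$ and let $\sigma=1$. Put $t=\sqrt{2\log(4/\alpha)}$ and $\lambda=t-\sqrt{2\log2}$. The factor in (A.4) is then $2/\alpha$. As $r$ is 1-Lipschitz, $r>\sqrt{2\log2}$ on $\tilde F(R)$, which means $\alpha_1(S|\cdot)>1/2$ there. Scale invariance of the cone gives
$$
P(Y\in S)=P(Y^*\in S)=E\,\alpha_1(S|Y)\ge\tfrac12P(Y\in\tilde F(R))\ge P(Y\in R)/\alpha .\qquad∎
$$

## B. Proof of Lemma 5.1

Use the same $V$ for all $m$, and let $U$ consist of the first $m$ terms of one standard normal sequence. Then $\|U\|/\sqrt m\to1$ almost surely, which gives the limit of the indicator. By rotation invariance,
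$$
\alpha_{\sigma^2}(H_m|u,v)=E\,\bar\Phi\Bigl(\frac{v+f(\rho_m)}\sigma\Bigr),\qquad
\rho_m^2=\Bigl(\frac{\|u\|+\sigma Z}{\sqrt m}\Bigr)^2+\sigma^2D_m ,
$$
where $Z\sim N(0,1)$ and $D_m\sim\chi^2_{m-1}/m$ are independent.

Fix $v$ and a sequence with $\|u\|/\sqrt m\to1$. Since $Z/\sqrt m\to0$ and $D_m\to1$ in probability, every $\sigma$-derivative of the integrand converges in probability to the corresponding derivative of
$$
\bar\Phi\bigl(\{v+f(\sqrt{1+\sigma^2})\}/\sigma\bigr).
$$
The derivatives of $f$ and $\bar\Phi$ are bounded, and $\rho_m\ge\sigma\sqrt{D_m}$. So, locally uniformly in $\sigma>0$, each derivative of the integrand is bounded by a fixed polynomial in $|Z|$, $D_m$ and $1/D_m$. Each moment of these variables is bounded for large $m$. We may therefore differentiate under the expectation and pass to the limit by uniform integrability. The limit lies in $(0,1)$, where $\bar\Phi^{-1}$ is smooth, so the convergence carries over to $\psi_{\sigma^2}$ and its derivatives. ∎
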